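\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\title[A short proof of Klartag's logarithmic bounds]{A short heat-flow proof of Klartag's logarithmic bounds for isoperimetry and slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} \textit{We give a short proof of Klartag's theorem that isotropic, log-concave measures in $\RR^n$, $n \geq 2$, have isoperimetric constant at most $C\sqrt{\log n}$. His bound for the slicing problem follows by a known reduction. We let the Stein kernel of the moment map evolve under its own heat flow, and the estimate comes from one completion of squares and one scalar differential inequality.}

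\medskip
\noindent\textbf{Keywords.} KLS constant, slicing problem, moment measures, Stein kernels.

\section{Introduction}

For $n \geq 2$, let $L_n$ be the least number such that every convex body of volume one in $\RR^n$ has a hyperplane section of $(n-1)$-dimensional volume at least $1/L_n$. Bourgain asked whether the sequence $L_n$ is bounded. The estimates of Bourgain \cite{B} and Klartag \cite{K06} were of order roughly $n^{1/4}$. Chen \cite{chen} obtained a subpolynomial estimate, and polylogarithmic ones were found by Klartag and Lehec \cite{KL22} and by Jambulapati, Lee and Vempala \cite{JLV}. This note gives a new proof of the two theorems of Klartag \cite{K23} that came next.

\begin{theorem}[Klartag] \label{thm_slicing}
There is a universal constant $C > 0$ such that $L_n \leq C \sqrt{\log n}$ for all $n \geq 2$.
\end{theorem}

The second theorem, which implies the first, concerns isoperimetry. We call a probability measure $\mu$ on $\RR^n$ \emph{log-concave} if it has a density $e^{-V}$ with $V: \RR^n \to \RR \cup \{+\infty\}$ convex. It is \emph{isotropic} if it is centered and its covariance matrix $\Cov(\mu)$ is the identity. Define $\psi_\mu$ by
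$$ \frac{1}{\psi_\mu} = \inf_A \frac{\int_{\partial A} e^{-V}}{\min\{\mu(A), 1 - \mu(A)\}}, $$
with $A$ ranging over the smoothly bounded open sets of measure strictly between $0$ and $1$. The \emph{KLS constant} $\psi_n$ is the supremum of $\psi_\mu$ over isotropic, log-concave $\mu$ on $\RR^n$. Kannan, Lov\'asz and Simonovits \cite{KLS} conjectured that it is bounded.

We use the same two general reductions as \cite{K23}. Eldan and Klartag \cite{EK} proved that
\begin{equation} \label{eq_EK}
L_n \leq C \psi_n,
\end{equation}
and E. Milman \cite{M09} proved that every log-concave probability measure $\mu$ on $\RR^n$ satisfies
\begin{equation} \label{eq_milman}
\psi_\mu^2 \leq C \sup \{ \Var_\mu(f) \, ; \, f: \RR^n \to \RR \text{ is $1$-Lipschitz} \}.
\end{equation}
By (\ref{eq_EK}), Theorem \ref{thm_slicing} is a consequence of the next statement.

\begin{theorem}[Klartag] \label{thm_KLS}
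There is a universal constant $C > 0$ such that $\psi_n \leq C \sqrt{\log n}$ for all $n \geq 2$.
\end{theorem}

Stronger results are now available. Klartag and Lehec \cite{KL25}, building on Guan \cite{guan}, showed that $L_n$ is bounded, and Kipp and Milman \cite{KM} found a short direct proof of this. Letwin \cite{letwin} lowered the exponent in Theorem \ref{thm_KLS} to $1/4$. Proofs of the KLS conjecture were then given by Song and Zhang \cite{SZ}, by Bizeul, Klartag and Lehec \cite{BKL} and by Balasubramanian and Kasiviswanathan \cite{BK}. The simplest written proof of it that we know is the one presented by E. Milman \cite{M26}. Our aim is a simpler argument for Theorem \ref{thm_KLS}; we do not recover the dimension-free bound.

Like Chen and Klartag \cite{CK} and the papers \cite{letwin, M26}, we work with the moment map. Call $\mu$ \emph{regular} if $V$ is smooth on $\RR^n$ and $\eps \cdot \id \leq \nabla^2 V \leq \eps^{-1} \cdot \id$ for some $\eps > 0$. If $\mu$ is regular and centered, there is a smooth convex function $\vphi: \RR^n \to \RR$, unique up to translation, such that $e^{-\vphi}$ is a probability density,
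\begin{equation} \label{eq_moment}
\nabla \vphi \text{ pushes } e^{-\vphi(z)} dz \text{ forward to } \mu, \qquad \text{and} \qquad \eps \cdot \id \leq \nabla^2 \vphi \leq \eps^{-1} \cdot \id.
\end{equation}
Existence and uniqueness are due to Cordero-Erausquin and Klartag \cite{CEK}, the Hessian bounds are in Fathi and Mikulincer \cite[Proposition 4.4]{FM}, and smoothness comes from Caffarelli's regularity theory \cite{caf}; see also \cite[Section 2]{M26}. In particular $\nabla \vphi$ is a diffeomorphism of $\RR^n$. Following Fathi \cite{fathi}, we define the \emph{Stein kernel} $\tau: \RR^n \to \RR^{n \times n}$ of $\mu$ by
\begin{equation} \label{eq_tau}
\tau(\nabla \vphi(z)) = \nabla^2 \vphi(z).
\end{equation}
The Brascamp--Lieb inequality \cite{BL} bounds the variance of $g$ under $e^{-\vphi}$ by the integral $\int \langle (\nabla^2 \vphi)^{-1} \nabla g, \nabla g \rangle e^{-\vphi}$. For $g = f \circ \nabla \vphi$, with $f \in L^2(\mu)$ locally Lipschitz, it reads
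\begin{equation} \label{eq_BL}
\Var_\mu(f) \leq \int \langle \tau \nabla f, \nabla f \rangle \, d\mu.
\end{equation}
In view of (\ref{eq_milman}), it therefore suffices to control the largest eigenvalue of $\tau$ on average.

\begin{theorem}[``trace moments of the Stein kernel''] \label{thm_moments}
Let $\mu$ be a centered, regular, log-concave probability measure on $\RR^n$ with Stein kernel $\tau$. Then for every integer $p \geq 1$,
$$ \int \Tr (\tau^p) \, d\mu \leq p^p \cdot \Tr \left( \Cov(\mu)^p \right). $$
\end{theorem}

For $p = 2$ the sharp constant, which is $2$, was found in \cite{CK, letwin}. Moments of a single entry $\langle \tau \theta, \theta \rangle$ were bounded by Klartag \cite{K14} with the Bakry--\'Emery technique. The closest earlier statement is in \cite[Section 1.2]{M26}. Milman remarks there, without proof, that standard moment-map arguments give $\int \exp(\| \tau \|_{op}/2) d\mu \leq Cn$ in the isotropic case, and that this recovers Klartag's bound. Thus the route through $\| \tau \|_{op}$ is not ours. What we contribute is the proof of Theorem \ref{thm_moments}.

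The idea is that the known differential inequality for $\tau$ gains a factor $e^t$ when $\tau$ is evolved for time $t$ by the heat flow that it defines. We show this in Section \ref{sec_flow}. The flow carries $\tau$ to the constant matrix $\Cov(\mu)$, and the gain limits how much the trace moments can drop on the way. This yields Theorems \ref{thm_moments} and \ref{thm_KLS} in Section \ref{sec_moments}.

The proof in \cite{K23} combines an improved Lichnerowicz inequality, Eldan's stochastic localization \cite{eldan}, an estimate for the covariance process and a bootstrap in $\psi_n$. None of these appears here. With \cite{M26} we share the starting point, namely (\ref{eq_moment}) and Lemma \ref{lem_transport} below. That proof continues with Bochner formulas for three connections, a Kato inequality for matrix fields, an extremizer of a variational problem and a duality argument. For Theorem \ref{thm_KLS}, we replace these steps by one computation in Euclidean coordinates, the maximum principle and a scalar differential inequality. We do use (\ref{eq_milman}), which \cite{M26} does not, but Section \ref{sec_remarks} shows that it can be dispensed with.

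Inequalities between symmetric matrices are meant in the sense of quadratic forms, and $\| \cdot \|_{op}$ is the operator norm. Operators on functions act entrywise on vectors and matrices. Indices run from $1$ to $n$, integrals are over $\RR^n$ unless indicated otherwise, and $C$ denotes a positive universal constant, not always the same one.

\section{An inequality that improves with time} \label{sec_flow}

The following routine lemma, proved in the Appendix, will let us restrict attention to regular measures.

\begin{lemma} \label{lem_approx}
For every log-concave probability measure $\mu$ on $\RR^n$ there are regular probability measures $(\mu_\delta)_{0 < \delta < 1}$ such that $\int g \, d\mu_\delta \to \int g \, d\mu$ as $\delta \to 0$, for all continuous $g$ of at most quadratic growth.
\end{lemma}

In the rest of this section $\mu$ is centered and regular. For a smooth Lipschitz function $g$, integration by parts against $e^{-\vphi}$ gives
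$$ \int x_i g \, d\mu = \int \partial_i \vphi \cdot g(\nabla \vphi) e^{-\vphi} = \int \sum_k \tau_{ik} \partial_k g \, d\mu. $$
Taking first $g = x_j$, and then arbitrary $g$ of compact support, we get
\begin{equation} \label{eq_stein}
\int \tau \, d\mu = \Cov(\mu) \qquad \text{and} \qquad \sum_k (\partial_k - \partial_k V) \tau_{ik} = -x_i.
\end{equation}
Hence the operator associated with the form $\cE(u,v) = \int \langle \tau \nabla u, \nabla v \rangle d\mu$ is
\begin{equation} \label{eq_L}
L u = \sum_{k,l} (\partial_k - \partial_k V)(\tau_{kl} \partial_l u) = \sum_{k,l} \tau_{kl} \partial_{kl} u - \langle x, \nabla u \rangle.
\end{equation}
Fix a smooth, compactly supported $\chi: \RR^n \to [0,1]$ that equals $1$ near the origin, and put $\chi_R(x) = \chi(x/R)$ for $R \geq 1$. Since $\tau$ is bounded, (\ref{eq_L}) shows that
\begin{equation} \label{eq_cutoff}
L \chi_R \text{ is bounded uniformly in } R, \text{ and tends to } 0 \text{ pointwise as } R \to \infty.
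\end{equation}
For a smooth field $M$ of positive-definite matrices, consider the positive semi-definite matrix
$$ Q(M) = \sum_{a,b} \tau_{ab} \, (\partial_a M) M^{-1} (\partial_b M). $$
The next inequality is where the convexity of $V$ enters the computation. It goes back to Kolesnikov \cite{kol} and Klartag \cite{K14}; see also \cite[Lemma 3.1]{CK} and \cite[Section 3]{M26}. We write $H^1(\mu)$ for the space of functions in $L^2(\mu)$ whose weak gradient is in $L^2(\mu)$.

\begin{lemma} \label{lem_transport}
We have $Q(\tau) \leq \tau + L\tau$ pointwise. Moreover, the entries of $\tau$ belong to $H^1(\mu)$.
\end{lemma}

\begin{proof}
Set $T_{ijk} = \sum_l \tau_{kl} \partial_l \tau_{ij}$. Differentiating (\ref{eq_tau}) gives $T_{ijk} \circ \nabla \vphi = \partial_{ijk} \vphi$, so $T$ is symmetric in its three indices. Differentiating the second identity in (\ref{eq_stein}) gives
$$ \sum_k (\partial_k - \partial_k V) \partial_l \tau_{ik} = (\tau \nabla^2 V)_{il} - \delta_{il}. $$
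Using $T_{ijk} = T_{ikj}$, we obtain
$$ L \tau_{ij} = \sum_{k,l} (\partial_k - \partial_k V)(\tau_{jl} \partial_l \tau_{ik}) = \sum_{k,l} \partial_k \tau_{jl} \, \partial_l \tau_{ik} + \left( \tau (\nabla^2 V) \tau \right)_{ij} - \tau_{ij}. $$
Let $T_i$ be the symmetric matrix $(T_{ikl})_{k,l}$, so that $\partial_l \tau_{ik} = (\tau^{-1} T_i)_{lk}$. Then the last sum and $Q(\tau)_{ij}$ both equal $\Tr(\tau^{-1} T_i \tau^{-1} T_j)$. Since $\nabla^2 V \geq 0$, the inequality follows. It implies that
$$ \eps^2 \int \chi_R \sum_{i,j} |\nabla \tau_{ij}|^2 \, d\mu \leq \int \chi_R \Tr Q(\tau) \, d\mu \leq \int (\chi_R + L \chi_R) \Tr \tau \, d\mu, $$
and by (\ref{eq_cutoff}) the right-hand side stays bounded as $R \to \infty$.
\end{proof}

We come to the main computation. For constant $M$ it amounts to Kolesnikov's theorem \cite{kol} that $L$ has curvature at least $1/2$ in the sense of Bakry and \'Emery \cite{BE}. The point is that a matrix weight solving the heat equation costs nothing. This reflects the joint convexity of $(M,v) \mapsto \langle M^{-1} v, v \rangle$. Convexity of this kind also underlies the matrix-valued Bakry--\'Emery theorem of Li, Junge and LaRacuente \cite{LJL}. Write $\Box = L - \partial_t$.

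\begin{lemma} \label{lem_squares}
Let $F(t,x) \in \RR^n$ and $M(t,x) \in \RR^{n \times n}$ be smooth, with $M$ symmetric and positive definite. If $\Box F = 0$ and $\Box M = 0$, then the function
$$ J = \sum_{a,b} \tau_{ab} \langle M^{-1} \partial_a F, \partial_b F \rangle $$
satisfies $\Box J \geq J$.
\end{lemma}

\begin{proof}
Fix a point $(t,x)$, and let $A, B$ be invertible matrices. The change of variables $x \mapsto Ax$ takes $\mu$ to a centered, regular measure whose Stein kernel at $Ax$ is $A \tau(x) A^T$, and it preserves $L$ and $J$. Replacing $(M,F)$ by $(BMB^T, BF)$ also preserves $J$. We may thus assume that $\tau = M = \id$ at our point.

At this point $\partial_k \tau_{ab} = T_{abk}$ is symmetric in all indices, $\partial_k (M^{-1}) = -\partial_k M$, and the product rule takes the form $\Box(uv) = u \Box v + v \Box u + 2 \langle \nabla u, \nabla v \rangle$. Furthermore,
$$ \Box \tau \geq \Big( \sum_{k,l} T_{akl} T_{bkl} \Big)_{a,b} - \id, \qquad \Box (M^{-1}) = 2 \sum_k (\partial_k M)^2, $$
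$$ \Box \partial_a F = \partial_a F - \sum_{k,l} T_{akl} \partial_{kl} F. $$
These follow, respectively, from Lemma \ref{lem_transport}, from $\Box(M M^{-1}) = 0$, and from $\partial_a \Box F = 0$ and (\ref{eq_L}). Define $X, Y, Z \in (\RR^n)^{n \times n}$ by
$$ X_{kl} = \partial_{kl} F, \qquad Y_{kl} = (\partial_k M) \partial_l F, \qquad Z_{kl} = \sum_a T_{akl} \partial_a F. $$
Now apply the product rule to the four factors in $J$. The terms in which $\Box$ falls on $\tau$, on $M^{-1}$, or on a copy of $\partial F$ add up to at least
$$ \left( |Z|^2 - J \right) + 2 |Y|^2 + \left( 2J - 2 \langle X, Z \rangle \right). $$
The cross terms come from the pairs $(\tau, M^{-1})$, $(\tau, \partial F)$, $(M^{-1}, \partial F)$ and $(\partial F, \partial F)$. In this order, they are
$$ -2 \langle Y, Z \rangle + 4 \langle X, Z \rangle - 4 \langle X, Y \rangle + 2 |X|^2. $$
Adding the two displays,
\[ \Box J \geq J + |X - Y|^2 + |X - Y + Z|^2 \geq J. \qedhere \]
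\end{proof}

Let $(P_t)_{t \geq 0}$ be the symmetric Markov semigroup of the Dirichlet form $\cE$ on $H^1(\mu)$, and set
$$ S_t = P_t \tau. $$
We need only standard properties of such semigroups; see \cite{BGL}. By local parabolic regularity, $S$ is smooth on $[0,\infty) \times \RR^n$ and $\Box S = 0$. Since $P_t$ preserves positivity and constants, $\eps \cdot \id \leq S_t \leq \eps^{-1} \cdot \id$. By the spectral theorem, for $u \in H^1(\mu)$ the curve $u_t = P_t u$ in $L^2(\mu)$ is continuous for $t \geq 0$ and continuously differentiable for $t > 0$. For $t > 0$ and $v \in H^1(\mu)$ it satisfies
\begin{equation} \label{eq_energy}
\int v \, \partial_t u_t \, d\mu = -\cE(u_t, v), \qquad \cE(u_t,u_t) + 2 \int_0^t \| \partial_s u_s \|_{L^2(\mu)}^2 \, ds = \cE(u,u).
\end{equation}
Finally, (\ref{eq_BL}) and (\ref{eq_stein}) show that $S_t \to \Cov(\mu)$ in $L^2(\mu)$ as $t \to \infty$. We use the maximum principle in the following form, whose short proof is in the Appendix.

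\begin{lemma} \label{lem_max}
Let $u$ be smooth on $[0,\infty) \times \RR^n$, and integrable with respect to $dt \, d\mu$ on $[0,t_0] \times \RR^n$ for every $t_0 > 0$. If $\Box u \geq 0$ and $u(0,\cdot) \leq 0$, then $u \leq 0$.
\end{lemma}

\begin{proposition} \label{prop_gain}
For all $t \geq 0$, pointwise in $\RR^n$,
$$ Q(S_t) \leq e^{-t} \left( S_t + \partial_t S_t \right). $$
\end{proposition}

\begin{proof}
Fix $\theta \in \RR^n$ and apply Lemma \ref{lem_squares} with $M = S$ and $F = S\theta$, so that $J = \langle Q(S) \theta, \theta \rangle$. Put
$$ u = e^t J - \langle (S + \partial_t S) \theta, \theta \rangle. $$
Since $\Box S = \Box \partial_t S = 0$, we have $\Box u = e^t (\Box J - J) \geq 0$. The first part of Lemma \ref{lem_transport} says that $u(0,\cdot) \leq 0$. Its second part, together with (\ref{eq_energy}) and the boundedness of $\tau$, $S$ and $S^{-1}$, gives the integrability required in Lemma \ref{lem_max}. Hence $u \leq 0$.
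\end{proof}

\section{From trace moments to the KLS constant} \label{sec_moments}

Differentiating the trace of a power along a semigroup is a familiar device in matrix concentration; see Huang and Tropp \cite{HT}. Such traces also serve as potentials in \cite{chen, eldan}. We need an elementary inequality of a kind common in those arguments. If $S$ is positive definite, $H$ is symmetric and $0 \leq r \leq p-2$, then
\begin{equation} \label{eq_trace}
\Tr \left( S^r H S^{p-2-r} H \right) \leq \Tr \left( S^{p-1} H S^{-1} H \right).
\end{equation}
Indeed, in an orthonormal eigenbasis of $S$ the left-hand side is $\sum_{i,j} \lambda_i^r \lambda_j^{p-2-r} H_{ij}^2$. This is a convex function of $r \in \RR$, and it equals the right-hand side both at $r = -1$ and at $r = p-1$.

\begin{proof}[Proof of Theorem \ref{thm_moments}]
The case $p = 1$ is contained in (\ref{eq_stein}), so let $p \geq 2$. Set
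$$ m(t) = \int \Tr (S_t^p) \, d\mu. $$
As $S$ is bounded, $m$ is continuous on $[0,\infty)$ and tends to $\Tr(\Cov(\mu)^p)$ at infinity, and $m'(t) = p \int \Tr(S_t^{p-1} \partial_t S_t) d\mu$ for $t > 0$. Fix $t > 0$ and write $H_k = \sum_a (\tau^{1/2})_{ka} \partial_a S_t$, so that $Q(S_t) = \sum_k H_k S_t^{-1} H_k$. The entries of $S_t^{p-1}$ lie in $H^1(\mu)$. Applying (\ref{eq_energy}), (\ref{eq_trace}) and Proposition \ref{prop_gain} in turn,
\begin{align*}
-m'(t) & = p \int \sum_k \sum_{r=0}^{p-2} \Tr \left( S_t^r H_k S_t^{p-2-r} H_k \right) d\mu
\leq p(p-1) \int \Tr \left( S_t^{p-1} Q(S_t) \right) d\mu \\
& \leq p(p-1) e^{-t} \int \Tr \left( S_t^{p-1} (S_t + \partial_t S_t) \right) d\mu
= (p-1) e^{-t} \left( p \, m(t) + m'(t) \right).
\end{align*}
This says exactly that the function
$$ t \mapsto \frac{m(t)}{\left( 1 + (p-1) e^{-t} \right)^p} $$
is non-decreasing. Its value at $0$ is $p^{-p} \int \Tr(\tau^p) d\mu$, and its limit at infinity is $\Tr(\Cov(\mu)^p)$.
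\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_KLS}]
Let $f$ be $1$-Lipschitz and take $p = \lceil \log n \rceil$, so that $n^{1/p} \leq e$. If $\mu$ is centered and regular, then (\ref{eq_BL}), Jensen's inequality and Theorem \ref{thm_moments} give
$$ \Var_\mu(f) \leq \int \| \tau \|_{op} \, d\mu \leq \left( \int \Tr(\tau^p) \, d\mu \right)^{1/p} \leq e \lceil \log n \rceil \cdot \| \Cov(\mu) \|_{op}. $$
By translation, the inequality between the two ends holds for every regular $\mu$, and by Lemma \ref{lem_approx} it holds for every log-concave $\mu$. For isotropic $\mu$, inequality (\ref{eq_milman}) now yields $\psi_\mu^2 \leq C \log n$.
\end{proof}

\section{Remarks} \label{sec_remarks}

The product of $n$ centered exponential laws is not regular, but its moment map is explicit: $\vphi(z) = \sum_i (e^{z_i} - z_i)$. Here $\tau$ is diagonal, with independent standard exponential entries. Thus $\int \Tr(\tau^p) d\mu = p! \, n$, which is within a factor $e^p$ of the bound in Theorem \ref{thm_moments}. As noted in \cite{M26}, in this example $\int \| \tau \|_{op} d\mu$ has order $\log n$. The logarithm is therefore lost in the passage from (\ref{eq_BL}) to the operator norm.

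\medskip
One may replace (\ref{eq_milman}) by the classical Bakry--\'Emery inequality, at the cost of a few more lines. Let $C_P(\mu)$ be the least constant such that $\Var_\mu(f) \leq C_P(\mu) \int |\nabla f|^2 d\mu$ for all $f \in C_c^\infty(\RR^n)$. The duality step that ends the next proof is taken from \cite{M26}.

\begin{proposition} \label{prop_poincare}
Every log-concave probability measure $\mu$ on $\RR^n$ satisfies
$$ C_P(\mu) \leq 2e \left( 4 + \log(2n) \right) \| \Cov(\mu) \|_{op}. $$
\end{proposition}

\begin{proof}
By Lemma \ref{lem_approx}, translation and scaling, we may assume that $\mu$ is centered and regular with $\| \Cov(\mu) \|_{op} = 1$. Since $p^p \leq e^p p!$, Theorem \ref{thm_moments} gives
$$ \int e^{\| \tau \|_{op} / (2e)} d\mu \leq n \sum_{p=0}^\infty 2^{-p} = 2n. $$
For $h \in C_c^\infty(\RR^n)$ put $g = \langle \tau \nabla h, \nabla h \rangle^{1/2}$. The Riemannian metric $\tau^{-1}$ on $\RR^n$ is complete, and $L$ has curvature at least $1/2$ by \cite{kol}. The Bakry--\'Emery logarithmic Sobolev inequality, followed by Bochner's formula and the scalar Kato inequality (see \cite{BE, BGL}), gives
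$$ \Ent_\mu(g^2) := \int g^2 \log \frac{g^2}{\int g^2 d\mu} \, d\mu \leq 4 \cE(g,g) \leq 4 \int (Lh)^2 d\mu. $$
Also $\int g^2 d\mu = \cE(h,h) \leq \int (Lh)^2 d\mu$, by (\ref{eq_BL}) and the Cauchy--Schwarz inequality. The variational formula for entropy now yields
$$ \int |\tau \nabla h|^2 d\mu \leq \int \| \tau \|_{op} \, g^2 d\mu \leq 2e \left( \Ent_\mu(g^2) + \log(2n) \int g^2 d\mu \right) \leq K \int (Lh)^2 d\mu, $$
where $K = 2e(4 + \log(2n))$. Consequently, for $f \in C_c^\infty(\RR^n)$,
$$ \left( \int f \, Lh \, d\mu \right)^2 = \left( \int \langle \nabla f, \tau \nabla h \rangle d\mu \right)^2 \leq K \int |\nabla f|^2 d\mu \int (Lh)^2 d\mu. $$
By completeness, $L$ is essentially self-adjoint on $C_c^\infty(\RR^n)$, and the kernel of its closure consists of the constants. Hence the functions $Lh$ are dense among the mean-zero functions in $L^2(\mu)$. Letting $Lh \to f - \int f d\mu$ finishes the proof.
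\end{proof}

Together with the Buser--Ledoux inequality $\psi_\mu^2 \leq C \cdot C_P(\mu)$ for log-concave $\mu$ \cite{ledoux}, this gives Theorem \ref{thm_KLS} again.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_approx}]
We use the usual construction, as in \cite{K23}. Let $\xi$ have law $\mu$, let $G$ be an independent standard Gaussian vector, and let $e^{-W}$ be the density of $\xi_\delta = \xi + \sqrt{\delta} G$. The function $W$ is smooth, and it is convex by the Pr\'ekopa--Leindler inequality. Since $|x|^2/(2\delta) - W(x)$ is the logarithm of a Laplace transform, it is convex as well. Thus $0 \leq \nabla^2 W \leq \delta^{-1} \cdot \id$, and the probability measure $\mu_\delta$ with density proportional to $e^{-W(x) - \delta |x|^2/2}$ is regular. For $g$ as in the lemma, dominated convergence gives
\[ \int g \, d\mu_\delta = \frac{\EE \, g(\xi_\delta) e^{-\delta |\xi_\delta|^2/2}}{\EE \, e^{-\delta |\xi_\delta|^2/2}} \longrightarrow \EE g(\xi). \qedhere \]
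\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_max}]
Let $\eta(r) = \int_0^r e^{-1/s} ds$ for $r > 0$ and $\eta(r) = 0$ otherwise. This function is smooth, convex and non-decreasing, and $0 \leq \eta(r) \leq |r|$. By the chain rule $\partial_t \eta(u) \leq L \eta(u)$, while $\eta(u)$ vanishes at $t = 0$. Therefore, for every $t_0 > 0$,
$$ \int \chi_R \, \eta(u(t_0,\cdot)) \, d\mu \leq \int_0^{t_0} \int \eta(u) \, L\chi_R \, d\mu \, dt. $$
By (\ref{eq_cutoff}) and dominated convergence, the right-hand side tends to zero as $R \to \infty$. Hence $\eta(u(t_0,\cdot)) = 0$, which means that $u(t_0,\cdot) \leq 0$.
\end{proof}

\end{document}
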